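# The power and the limits of non-Euclidean proximal distances in block saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much the Non-Euclidean Proximal Alternating Predictor Corrector (NEPAPC) algorithm can gain from its proximal distances. We compare it with all deterministic methods that perform, in each iteration, one proximal step on every dual block in parallel. For every $N\ge2$ we construct a class of problems, with polynomially many simplex blocks of polynomial size, on which NEPAPC with the Kullback-Leibler distance and an enlarged step has error $O(\log N/N)$ after $N$ iterations. Every such method with quadratic distances has worst-case error $\Omega(1/\sqrt{N\log N})$ on this class, even if it adaptively chooses a new matrix for each block at each iteration. We also construct a class with $O(N^2)$ blocks, in exponentially large dimension and with unit Lipschitz constant, on which no such method improves on the $1/\sqrt N$ rate of the subgradient method, whatever distances it uses.

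**2010 Mathematics Subject Classification:** 90C25, 90C60, 65K05.

**Keywords:** Saddle-point problem, proximal distance, variable metric, preconditioning, parallel decomposition, lower complexity bound.

## 1 Introduction

This paper concerns *block saddle-point* problems

$$\text{(SM)}\qquad \min_{u\in\mathbb U}\ \max_{v_i\in\mathbb V_i}\Big\{K(u,v):=f(u)+\Big\langle u,\sum_{i=1}^m A_iv_i\Big\rangle-\sum_{i=1}^m g_i(v_i)\Big\},$$

where $f$ is smooth and convex and each $g_i$ is convex (see Section 2). The PAPC algorithm [6] solves (SM) by parallel proximal steps on the $g_i$. Cohen, Sabach and Teboulle [4] introduced its non-Euclidean version, NEPAPC, in which every block has its own proximal distance and preconditioning weight. They proved an $O(1/N)$ ergodic rate and reported a numerical advantage for the Kullback-Leibler (KL) distance on simplex blocks.

Their estimate [4, Theorem 4.1] does not show any such advantage. Its step-size rule is the Euclidean one, and the induced distance in its bound dominates the Euclidean distance. Better estimates follow by adapting the norm to the domain [9, 11, 3, 7]. However, comparing upper bounds leaves two questions open. Could the same gain be obtained from quadratic distances with well-chosen matrices? Does every collection of block domains admit distances that give such a gain?

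We answer both questions negatively for *parallel methods*. These are deterministic methods that know $f$, the maps $A_i$, and sets $V_i\supseteq\operatorname{dom}g_i$, and that access the $g_i$ through one simultaneous proximal step per block in each iteration. Primal solutions are normalized to lie in the unit ball. For every $N\geq2$ we prove two main results.

(i) There is a product of simplices, of size polynomial in $N$, on which NEPAPC with the KL distance and an enlarged step has error $O(\log N/N)$. Every parallel method with quadratic distances has worst-case error $\Omega(1/\sqrt{N\log N})$ there. The matrices may be dense, singular and adaptively chosen (Theorems 4.1 and 4.2).

(ii) There are $O(N^2)$ sets $V_i$, in dimension exponential in a power of $N$, for which the non-smooth part of the primal objective is $1$-Lipschitz, and yet every parallel method has worst-case error $\Omega(1/\sqrt N)$. This holds for arbitrary, adaptively chosen proximal distances (Theorem 5.1).

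Thus entropy can save a nearly quadratic number of iterations over every parallel variable-metric method, while on other domains no distance beats the subgradient method. In both results the number of blocks grows with $N$. Some growth of this kind is unavoidable, since PAPC has an $O(1/N)$ rate on each fixed class.

The closest separation we know is due to Levy and Duchi [8]. They show that gradient methods with a fixed linear preconditioner can be suboptimal in online and stochastic optimization over sets such as the $l_1$ ball. The underlying idea, that quadratic forms do not distinguish a set from its quadratic hull, goes back to [5]. Here the oracle is proximal and the metric is adaptive.

Lower bounds of order $1/N$ are known for bilinear problems with a hidden coupling matrix [12], for Euclidean proximal oracles [16, 17], and for communication rounds [1, 15]. The difference between the Lipschitz constant of a sum and those of its terms is emphasized in [15]. We use the resisting oracle technique and the maximum-of-coordinates function of [10]. To our knowledge, the new ingredients are the splitting of this function among the blocks and the two ways of defending it against proximal steps.

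Section 2 describes the model and Section 3 builds the hard functions. Results (i) and (ii) are proved in Sections 4 and 5.

**Notations.** We use standard convex analysis [14]. The norm $\|\cdot\|$ is Euclidean, $P_S$ is the orthogonal projection onto a subspace $S$, $\mathbf 1$ is the all-ones vector, and $\Delta_q$ is the unit simplex in $\mathbb R^q$. We write $\mathcal Av=\sum_iA_iv_i$ and $g(v)=\sum_ig_i(v_i)$.

## 2 The Block Model and Preliminaries

We first separate the data that a method knows from the data that it must query.

**Definition 2.1** (Geometry and instance)**.** A *geometry* consists of linear maps $A_i:\mathbb V_i\to\mathbb U$ between Euclidean spaces, compact convex sets $V_i\subset\mathbb V_i$, and points $v_i^0\in V_i$ with $A_iv_i^0=0$. Its *Lipschitz constant* is
$$G:=\max\{\|\mathcal Av\|:\ v_i\in V_i,\ i=1,\dots,m\}.$$
An *instance* consists of a convex function $f$ with a $1$-Lipschitz gradient and proper, lsc, convex functions $g_i$ with $v_i^0\in\operatorname{dom}g_i\subseteq V_i$, such that (SM) has a saddle-point $(u^*,v^*)$ with $\|u^*\|\le1$.

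The primal objective is $F(u)=f(u)+\sum_ig_i^*(A_i^Tu)$, and $F-f$ is $G$-Lipschitz. The *error* of a pair $(\hat u,\hat v)$ may be read as either the primal gap $F(\hat u)-F(u^*)$ or the gap $K(\hat u,v^*)-K(u^*,\hat v)$ used in [4]. If $f$ is $\mu$-strongly convex with $\mu\ge0$, both satisfy
$$\frac\mu2\|\hat u-u^*\|^2\ \le\ \text{error}\ \le\ \sup_vK(\hat u,v)-K(u^*,\hat v).\tag{2.1}$$
The left inequality holds because both gaps dominate $K(\hat u,v^*)-K(u^*,v^*)$. Our lower bounds are proved for the left side of (2.1), and our upper bounds for the right side.

**Definition 2.2** (Proximal query)**.** A *query* to block $i$ is a proper, lsc, convex function $\psi$ on $\mathbb V_i$ with $v_i^0\in\operatorname{int}\operatorname{dom}\psi$. An *answer for $g_i$* is a pair $(v,\xi)$ with
$$\xi\in\partial g_i(v),\qquad-\xi\in\partial\psi(v),$$
together with the value $g_i(v)$. The query is *quadratic* if $\psi(v)=\frac12\langle v,Qv\rangle+\langle b,v\rangle$ with $Q\succeq0$.

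An answer is thus a minimizer of $g_i+\psi$ together with its multiplier. It exists by compactness and the subdifferential sum rule. If there are several answers, any of them may be returned. For a quadratic query with $Q\succ0$ the answer is unique.

**Definition 2.3** (Parallel method)**.** A *parallel method* is a deterministic procedure that knows the geometry, $f$ and $N$. In each of $N$ iterations it sends one query to every block, depending arbitrarily on the answers of earlier iterations. It then outputs a pair $(\hat u,\hat v)$. The method is *quadratic* if all its queries are quadratic.

Preconditioned NEPAPC [4, Algorithm 2] is a parallel method, for any distances and weights chosen from the known data. Quadratic queries include the steps of PAPC with any block metrics, the Moreau proximal steps of $g_i^*\circ A_i^T$ (take $Q$ proportional to $A_i^TA_i$), and the subgradients of these functions (take $Q=0$).

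We will use the following inequality [4, Lemma 4.1(ii)], whose proof needs only the primal update. If $v^k\in\operatorname{dom}g$ and $u^k=u^{k-1}-\tau(\nabla f(u^{k-1})+\mathcal Av^k)$, then for all $u$
$$K(u^k,v^k)-K(u,v^k)\le\frac1{2\tau}\Big(\|u-u^{k-1}\|^2-\|u-u^k\|^2-(1-\tau)\|u^k-u^{k-1}\|^2\Big).\tag{2.2}$$

**Remark 2.1** (The subgradient benchmark)**.** Take $u^0=0$ and $\tau\le1/2$, and let $v^k$ maximize $K(u^{k-1},\cdot)$. This is a quadratic parallel method, and $F(u^k)-K(u^k,v^k)\le2G\|u^k-u^{k-1}\|$. Adding (2.2) and averaging bounds the ergodic error by $1/(2\tau N)+4\tau G^2$. The best $\tau$ gives the classical estimate $O(1/N+G/\sqrt N)$ on every geometry.

## 3 Chain Functions and Their Proximal Steps

Both lower bounds use the same family of functions. In their proofs we translate each block so that $v_i^0=0$. This changes neither the coupling nor the class of quadratic queries, up to irrelevant additive constants.

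Let $J=2N$. Given vectors $a_{i,k},y_{i,k}\in\mathbb V_i$, for $k=1,\dots,J$, define
$$s_{i,k}:=a_{i,k}+y_{i,k}+2\sum_{j<k}y_{i,j},\tag{3.1}$$
$$\varphi_i^k(\xi):=\max\{-1,\langle s_{i,1},\xi\rangle,\dots,\langle s_{i,k},\xi\rangle\},\qquad g_i^k:=(\varphi_i^k)^*.$$
The function $g_i^k$ is polyhedral, with domain $\operatorname{conv}\{0,s_{i,1},\dots,s_{i,k}\}$.

The vectors $a_{i,k}$ will add up across the blocks to a direction that the method must find. The vectors $y_{i,k}$ will be negligible in this sum. Their role is to stop a proximal step at stage $k$, as the next lemma shows.

**Lemma 3.1.** *Let $(v,\xi)$ be an answer for $g_i^k$ to some query. Suppose that*
$$\langle\xi,y_{i,k}-a_{i,k}\rangle\le0\quad\text{and}\quad\langle\xi,a_{i,l}\rangle=\langle\xi,y_{i,l}\rangle=0,\quad\forall\,l>k.\tag{3.2}$$
*Then $(v,\xi)$ is an answer for $g_i^J$ to the same query, and $g_i^J(v)=g_i^k(v)$.*

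*Proof.* For $l>k$, (3.1) and (3.2) give $\langle\xi,s_{i,l}-s_{i,k}\rangle=\langle\xi,y_{i,k}-a_{i,k}\rangle\le0$. Hence $\varphi_i^J(\xi)=\varphi_i^k(\xi)$. Since $\varphi_i^J\ge\varphi_i^k$ and $v\in\partial\varphi_i^k(\xi)$, we get $v\in\partial\varphi_i^J(\xi)$, that is, $\xi\in\partial g_i^J(v)$. Both function values equal $\langle\xi,v\rangle-\varphi_i^k(\xi)$. □

We can now reduce a lower bound to the construction of suitable vectors.

**Proposition 3.1.** *Let $0<\beta\le1/2$, $c=\beta/\sqrt J$ and $f(u)=c\|u\|^2$. Run a parallel method, giving block $i$ in iteration $k$ an answer $(v_{i,k},\xi_{i,k})$ for $g_i^k$, and let $\hat u$ be its primal output. Suppose that $e_1,\dots,e_J\in\mathbb U$ are orthonormal and that, with $e=J^{-1/2}\sum_ke_k$,*

*(a) $\xi_{i,k}$ satisfies (3.2) for all $i$ and all $k\le N$;*

*(b) $s_{i,k}\in V_i$ for all $i,k$;*

*(c) $\langle\hat u,e_k\rangle=0$ for all $k>N$;*

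*(d) $\|\sum_iA_is_{i,k}-\beta e_k\|\le0.01c$ for all $k$, and $\langle A_is_{i,k},e\rangle\ge0.99c/m$ for all $i,k$.*

*Then $(f,g_1^J,\dots,g_m^J)$ is an instance, the run is a valid run on it, and its error is at least $\beta/(25\sqrt N)$.*

*Proof.* The answers are valid by (a) and Lemma 3.1. By (b), $0\in\operatorname{dom}g_i^J\subseteq V_i$. A saddle-point exists because $f$ is strongly convex and these domains are compact. Also, $2c\le1$.

Let $z=J^{-1}\sum_k\sum_iA_is_{i,k}$. By (d), $\|z-ce\|\le0.01c$. Bounding each maximum from below by an average gives
$$F(u)\ge c\|u\|^2+\langle z,u\rangle\ge c\Big\|u+\frac z{2c}\Big\|^2-\frac{1.01^2}4c.$$
The second part of (d), with $c/(2m)\le1$, gives $F(-e/2)\le c/4-0.99c/2$. Since $F(u^*)\le F(-e/2)$, we obtain $\|u^*+z/(2c)\|^2\le0.010025$. Therefore $\|u^*+e/2\|\le0.11$, and in particular $\|u^*\|\le1$.

By (c), $\|\hat u+e/2\|\ge\frac12\sqrt{N/J}>0.35$, so $\|\hat u-u^*\|\ge0.24$. By (2.1), the error is at least $0.24^2c\ge\beta/(25\sqrt N)$. □

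## 4 Entropic versus Quadratic Distances on Simplices

### 4.1 The Geometry

Fix an integer $h\ge10^9$ and set
$$m=q=h^{12},\qquad\ell=\log(8q),\qquad t=4\sqrt{\ell/q}.$$
Then $\ell\le3\cdot10^{-7}h$. We have not optimized the constants or the exponent.

We need two standard probabilistic facts. The first belongs to the theory of averages of rotated norms, see [2].

**Lemma 4.1.** *The following statements hold.*

*(i) There are orthogonal $q\times q$ matrices $U_1,\dots,U_q$ such that*
$$\Big\|\sum_iU_ix_i\Big\|^2\le16\ell\sum_i\|x_i\|_1^2,\qquad\forall\,x_1,\dots,x_q\in\mathbb R^q.\tag{4.1}$$

*(ii) Given at most $3q^2$ test vectors in $\mathbb R^q$, every subspace of dimension at least $q/2$ contains a unit vector $x$ with $|\langle z,x\rangle|\le t\|z\|$ for each test vector $z$.*

*Proof.* Let $x$ be uniform on the unit sphere of an $n$-dimensional subspace, and let $\|z\|\le1$. The even moments of $\sqrt n\langle z,x\rangle$ are at most those of a standard Gaussian variable. Hence
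$$\mathbb E\exp\big(n\langle z,x\rangle^2/4\big)\le\sqrt2.\tag{4.2}$$
For $n\ge q/2$, each inequality in (ii) therefore fails with probability at most $\sqrt2\exp(-2\ell)=\sqrt2/(64q^2)$. A union bound proves (ii).

For (i), draw the $U_i$ independently from the Haar measure, and consider the norm $\rho(u)=(\sum_i\|U_i^Tu\|_\infty^2)^{1/2}$. For a fixed unit vector $u$, (4.2) gives $\mathbb E\exp(q\rho(u)^2/4)\le(\sqrt2q)^q$. Thus $\rho(u)^2>4\ell$ has probability at most $(\sqrt2/8)^q$.

The unit sphere has a $1/2$-net with at most $5^q$ points, and $5\sqrt2<8$. So for some choice of the matrices, $\rho\le2\sqrt\ell$ on the net, and hence $\rho\le4\sqrt\ell$ on the sphere. Now (4.1) follows by duality. □

With these matrices, the geometry $\mathcal G_h$ is defined by
$$\mathbb U=\mathbb V_i=\mathbb R^q,\qquad V_i=\Delta_q,\qquad v_i^0=\mathbf 1/q,\qquad A_i=q^{-1/2}U_iP_{\mathbf 1^\perp}.$$
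By (4.1), its Lipschitz constant satisfies $G\le8\sqrt\ell$.

### 4.2 Rate of Convergence of NEPAPC

Let $\operatorname{KL}(x,y)=\sum_j(x_j\log(x_j/y_j)-x_j+y_j)$. We use the algorithm of [4] with the following parameters.

---

**Algorithm 1** NEPAPC on $\mathcal G_h$ with the KL distance

**Initialization.** $\tau=1/(6\ell)$, $\sigma=3q/8$, $u^0=0$ and $v_i^0=\mathbf 1/q$.

**General step.** For $k=1,2,\dots$ compute:
$$\begin{aligned}p^k&=u^{k-1}-\tau(\nabla f(u^{k-1})+\mathcal Av^{k-1}),\\ v_i^k&=\operatorname{argmin}_x\big\{g_i(x)-\langle A_i^Tp^k,x\rangle+\sigma^{-1}\operatorname{KL}(x,v_i^{k-1})\big\},\quad i=1,\dots,m,\\ u^k&=u^{k-1}-\tau(\nabla f(u^{k-1})+\mathcal Av^k).\end{aligned}$$

---

Here $\sigma\tau=q/(16\ell)$, whereas the rule $\sigma\tau\|\mathcal A\|^2\le1$ of [4] would require $\sigma\tau\le q/(q-1)$. The next proof follows [4, Lemma 4.1], but compares the coupling with the distance in an adapted norm, as in [3, 7].

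**Theorem 4.1** (Upper bound for the KL distance)**.** *For every instance of $\mathcal G_h$ and every $N$, the average of the first $N$ iterates of Algorithm 1 has error at most $6\ell/N$.*

*Proof.* The proximal steps exist by compactness. They have positive entries, since the entropy is essentially smooth and $\operatorname{dom}g_i$ contains a positive vector. Put
$$D(v,v')=\sum_i\operatorname{KL}(v_i,v_i'),\qquad\hat D(v,v')=D(v,v')-\frac{\sigma\tau}2\|\mathcal A(v-v')\|^2.$$
By (4.1) and Pinsker's inequality, on the product of simplices we have
$$\sigma\tau\|\mathcal A(v-v')\|^2\le\sum_i\|v_i-v_i'\|_1^2\le2D(v,v').$$
Thus $\hat D\ge0$.

For $v\in\operatorname{dom}g$, the optimality condition and the three points identity give
$$g(v^k)-g(v)-\langle p^k,\mathcal A(v^k-v)\rangle\le\sigma^{-1}\big(D(v,v^{k-1})-D(v,v^k)-D(v^k,v^{k-1})\big).$$
Since $p^k-u^k=\tau\mathcal A(v^k-v^{k-1})$, we also have
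$$\langle p^k-u^k,\mathcal A(v^k-v)\rangle=\frac\tau2\big(\|\mathcal A(v^k-v^{k-1})\|^2+\|\mathcal A(v-v^k)\|^2-\|\mathcal A(v-v^{k-1})\|^2\big).$$
Adding these relations and dropping the term $\hat D(v^k,v^{k-1})\geq0$ yields
$$K(u^k,v)-K(u^k,v^k)\le\sigma^{-1}\big(\hat D(v,v^{k-1})-\hat D(v,v^k)\big).$$
Add (2.2) with $u=u^*$, sum over $k$, and apply Jensen's inequality. As $D(v,v^0)\le q\log q$, the averages satisfy
$$K(\bar u^N,v)-K(u^*,\bar v^N)\le\frac1N\Big(\frac1{2\tau}+\frac{q\log q}\sigma\Big)\le\frac{6\ell}N.$$
The result follows from (2.1). □

### 4.3 Lower Bound Analysis

The KL distance charges little for moving a small mass onto a few coordinates, and much more for a dense perturbation of the same Euclidean length. The next lemma will show that no quadratic form can imitate this behavior. It says that a central section of the simplex of small codimension has a long projection onto each of its large subspaces.

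**Lemma 4.2.** *Let $V=\Delta_q-\mathbf 1/q$. Let $T\subseteq S\subseteq\mathbf 1^\perp$ be subspaces, where $S$ has codimension $r$ in $\mathbf 1^\perp$. Then*
$$\gamma:=\max_{x\in V\cap S}\|P_Tx\|\ \ge\ \frac{\dim T-r\sqrt q}{(2r+1)q}.$$

*Proof.* Let $\Phi$ be the orthogonal complement of $S$ in $\mathbf 1^\perp$. By Auerbach's lemma, $\Phi$ has a basis $\phi^1,\dots,\phi^r$ with $\|\phi^\nu\|_1=1$ in which the coefficients of every $\phi\in\Phi$ are at most $\|\phi\|_1$ in absolute value. With $\rho_j=\sum_\nu|\phi_j^\nu|$, this gives
$$|\phi_j|\le\rho_j\|\phi\|_1\quad\forall\,\phi\in\Phi,\qquad\sum_j\rho_j=r.$$

Fix $j$ and let $z$ be the $j$th column of $P_T$. Then $z\perp\mathbf 1$ and $\|z\|_1\le\sqrt q$. Moreover, $\langle z,v\rangle\le\gamma$ for every $v\in\Delta_q$ orthogonal to $\Phi$. By linear programming duality, there is $\phi\in\Phi$ with $z-\phi\le\gamma\mathbf 1$.

The entries of $z-\phi$ sum to zero, so $\|z-\phi\|_1\le2q\gamma$, and hence $\|\phi\|_1\le2q\gamma+\sqrt q$. Consequently,
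$$(P_T)_{jj}=z_j\le\gamma+\phi_j\le\gamma+\rho_j(2q\gamma+\sqrt q).$$
Summing over $j$ gives $\dim T\le(2r+1)q\gamma+r\sqrt q$. □

We are ready for the first main lower bound.

**Theorem 4.2** (Lower bound for all quadratic distances)**.** *Let $1\le N\le h/16$. For every quadratic parallel method there is an instance of $\mathcal G_h$, with valid answers, on which its error after $N$ iterations is at least*
$$\frac1{200\sqrt{\ell N}}.$$
*In this instance $f$ is a multiple of $\|\cdot\|^2$ and the $g_i$ are polyhedral.*

*Proof.* After translation, every $V_i$ is the set $V$ of Lemma 4.2. Put
$$d=h^{10},\qquad\alpha=\frac1{8\sqrt{q\ell}},\qquad\beta=\alpha\sqrt q=\frac1{8\sqrt\ell}.$$
We construct the vectors of Proposition 3.1 while the method runs.

*Step 1: the vectors $y_{i,k}$.* Let $k\le N$, and let $(Q_i,b_i)$ describe the queries of iteration $k$. Treat $i=1,\dots,m$ in order. Let $S_i$ be the set of vectors in $\mathbf 1^\perp$ that are orthogonal to
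$$b_i,\qquad U_i^T\sum_{i'<i}U_{i'}y_{i',k},\qquad\text{and}\qquad\xi_{i,j},\ \ Q_ia_{i,j},\ \ Q_iy_{i,j},\ \ U_i^Te_j\quad(j<k).\tag{4.3}$$
Its codimension in $\mathbf 1^\perp$ is $r\le4N-2$.

Diagonalize the quadratic form of $Q_i$ on $S_i$. Let $T_i$ be spanned by $d$ leading eigenvectors, let $\lambda_i\geq0$ be the $d$th largest eigenvalue, and let $W_i$ be the orthogonal complement of $T_i$ in $S_i$.

Since $2r+1\le h/2$ and $r\sqrt q\le d/2$, Lemma 4.2 provides $x_{i,k}\in V\cap S_i$ with $\|P_{T_i}x_{i,k}\|\ge h^{-3}$. Set $y_{i,k}=\alpha h^3x_{i,k}$. Every point of $V$ has norm at most one, so
$$\langle y_{i,k},Q_iy_{i,k}\rangle\ge\lambda_i\alpha^2,\qquad\|y_{i,k}\|\le\alpha h^3,\qquad\Big\|\sum_iU_iy_{i,k}\Big\|\le\sqrt q\,\alpha h^3.\tag{4.4}$$
The last bound holds because, by (4.3), each term is orthogonal to the sum of the preceding ones.

*Step 2: the vectors $e_k$ and $a_{i,k}$.* Apply Lemma 4.1(ii) to the orthogonal complement of $e_1,\dots,e_{k-1}$. For each $i$, take as test vectors the columns of $U_iP_{W_i}$, an orthonormal basis of $U_iW_i^\perp$, and the vectors $U_iy_{i,j}$ with $j\le k$. As $\dim W_i^\perp\le2d$, there are at most $3q^2$ test vectors.

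Call the resulting unit vector $e_k$, and set $a_{i,k}=\alpha P_{W_i}U_i^Te_k$. Then
$$\|a_{i,k}\|_\infty\le\alpha t=\frac1{2q},\qquad\|U_ia_{i,k}-\alpha e_k\|\le\alpha t\sqrt{2d}=\frac{4\alpha\sqrt{2\ell}}h.\tag{4.5}$$
Now give each block an answer $(v_{i,k},\xi_{i,k})$ for $g_i^k$.

*Step 3: completion.* After iteration $N$ the method outputs $\hat u$. For $N<k\le J$, set $y_{i,k}=0$, and let $W_i$ be the orthogonal complement of $\mathbf 1,\xi_{i,1},\dots,\xi_{i,N}$. Choose $e_k$ and $a_{i,k}$ as in Step 2, requiring also that $e_k\perp\hat u$.

Then (c) holds, and (4.5) holds for all $k\le J$. In addition,
$$|\langle U_iy_{i,j},e_l\rangle|\le t\alpha h^3,\qquad\forall\,i,j,l.\tag{4.6}$$
Indeed, for $j>N$ this is trivial. For $j\le N$ it follows from (4.3) if $l<j$, and from the choice of $e_l$ if $l\ge j$.

*Step 4: condition (a).* The orthogonality relations in (3.2) hold by construction. For the inequality, fix $i$ and $k\le N$, write $a=a_{i,k}$ and $y=y_{i,k}$, and use the data of iteration $k$. Since $v_{i,k}\in\operatorname{dom}g_i^k$,
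$$v_{i,k}=v'+\theta(a+y),\qquad\theta\ge0,\quad v'\in\operatorname{span}\{a_{i,j},y_{i,j}:j<k\}.$$
We have $\xi_{i,k}=-Q_iv_{i,k}-b_i$. By (4.3), the vector $y-a\in S_i$ is orthogonal to $b_i$ and to $Q_iv'$. Hence
$$\langle\xi_{i,k},y-a\rangle=-\theta\big(\langle y,Q_iy\rangle-\langle a,Q_ia\rangle\big).$$
Since $a\in W_i$ and $\|a\|\le\alpha$, we have $\langle a,Q_ia\rangle\le\lambda_i\alpha^2$. By (4.4), the right-hand side is nonpositive.

*Step 5: condition (b).* Since $a_{i,k}\perp\mathbf 1$, (4.5) gives $2a_{i,k}\in V$. The vector $s_{i,k}-a_{i,k}$ is a nonnegative combination of the points $x_{i,j}\in V$, with total weight at most $2N\alpha h^3\le1/2$. As $V$ is convex and contains $0$, it contains $s_{i,k}$.

*Step 6: condition (d).* Recall that $c=\beta/\sqrt J$, that $J=2N\le h$, and that $A_i=q^{-1/2}U_i$ on $\mathbf 1^\perp$. By (4.4) and (4.5),
$$\frac1c\Big\|\sum_iA_is_{i,k}-\beta e_k\Big\|\le\sqrt J\Big(\frac{4\sqrt{2\ell}}h+\frac{2N}{h^3}\Big)\le4\sqrt{\frac{2\ell}h}+\frac1h<0.01.$$
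By (4.5) and (4.6),
$$\frac mc\langle A_is_{i,k},e\rangle=\frac{\sqrt J}\alpha\langle U_is_{i,k},e\rangle\ge1-4\sqrt{\frac{2\ell}h}-2NJth^3\ge1-4\sqrt{\frac{2\ell}h}-\frac{4\sqrt\ell}h>0.99.$$

Proposition 3.1 now gives an error of at least $\beta/(25\sqrt N)$, as claimed. □

Taking $h=\max\{10^9,16N\}$ in Theorems 4.1 and 4.2 proves result (i), with $m=q=O(N^{12})$. In particular, Algorithm 1 needs only $O(\sqrt N\log^{3/2}N)$ iterations to guarantee an accuracy that no quadratic parallel method guarantees in $N$ iterations. By Remark 2.1, the bound of Theorem 4.2 is tight up to a factor $O(\ell)$.

## 5 Limitation: A Geometry Where No Distance Helps

We now allow arbitrary queries. The key observation is that $g_i^k$ depends on $a_{i,k}$ and $y_{i,k}$ only through their sum. If the geometry treats these two vectors symmetrically, we can assign their roles after seeing the answer.

### 5.1 The Geometry

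Let $J=2N$ and $m\ge(400N)^2$. A *label* is an element of $\{1,\dots,2m^2\}$, and a *move* is an injective map $\pi$ from $\{0,1,\dots,m\}$ to the labels.

For every level $k\le J$, every sequence of moves $\pi_1,\dots,\pi_{k-1}$ and every label $\nu$, take a Euclidean space $H(\pi_1,\dots,\pi_{k-1};\nu)$ of dimension $mN+2$, called a *cell*. Let $\mathbb U$ be the orthogonal sum of all cells.

A *frame* consists of moves $\pi_1,\dots,\pi_J$ and unit vectors
$$e_k\in H(\pi_1,\dots,\pi_{k-1};\pi_k(0)),\qquad y_{i,k}\in H(\pi_1,\dots,\pi_{k-1};\pi_k(i)).$$
These vectors lie in distinct cells, so they are orthonormal. A frame defines vectors $s_{i,k}$ by (3.1), with $a_{i,k}=e_k$. We set
$$\mathbb V_i=\mathbb U,\qquad A_i=\frac1{3m}I,\qquad v_i^0=0,\qquad V_i=\operatorname{conv}\{s_{i,k}:\text{all frames, all }k\le J\}.$$
Each $V_i$ is compact and symmetric, so it contains $0$.

**Lemma 5.1.** *This geometry has $G\le1$.*

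*Proof.* Let $s=s_{i,k}$ and $s'=s_{i',k'}$, with $i\ne i'$, come from two possibly different frames. Let $j$ be the first level at which their moves differ, if there is one.

At levels after $j$, the two vectors use different cells. At a level before $j$, they share a cell only if this level equals both $k$ and $k'$, and then $|\langle s,s'\rangle|\le1$. The same holds at every level if all the moves agree. In all remaining cases only level $j$ can contribute, and there both components have norm at most $2$. Thus $|\langle s,s'\rangle|\le4$.

Also, $\|s\|^2\le4J$. A sum of one such vector from each block therefore has squared norm at most $4Jm+4m^2\le9m^2$. The claim follows by convexity. □

### 5.2 Lower Bound Analysis

**Theorem 5.1** (Lower bound for all proximal distances)**.** *Let $N\ge1$ and $m\ge(400N)^2$. On the above geometry, for every parallel method there is an instance, with valid answers, on which its error after $N$ iterations is at least $1/(75\sqrt N)$.*

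*Proof.* We build a frame and apply Proposition 3.1 with $\beta=1/3$. Suppose that the first $k-1$ levels have been chosen, where $k\le N$, and that the method sends the queries $\psi_1,\dots,\psi_m$. In each cell $H(\pi_1,\dots,\pi_{k-1};\nu)$, choose a unit vector $z_\nu$ orthogonal to all multipliers returned so far.

For each block $i$ and each unordered pair of distinct labels $\{\nu,\nu'\}$, form $g_i^k$ with $a_{i,k}+y_{i,k}=z_\nu+z_{\nu'}$, and fix one answer $(v,\xi)$ to $\psi_i$. Draw an arrow $\nu\to\nu'$ for block $i$ if
$$\langle\xi,z_{\nu'}-z_\nu\rangle\le0.$$
Every pair receives an arrow in at least one direction.

Let $B_i$ be the set of labels with fewer than $m$ outgoing arrows for block $i$. Counting the arrows inside $B_i$ gives $|B_i|(|B_i|-1)/2\le|B_i|(m-1)$, so $|B_i|\le2m-1$. There are $2m^2$ labels, so some label $\nu_0$ lies outside every $B_i$. We can then choose distinct labels $\nu_1,\dots,\nu_m$, one after another, such that $\nu_0\to\nu_i$ is an arrow for block $i$.

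Set $\pi_k(i)=\nu_i$ for $i=0,\dots,m$. Set $e_k=z_{\nu_0}$ and $y_{i,k}=z_{\nu_i}$, and return to block $i$ the answer fixed for the pair $\{\nu_0,\nu_i\}$. By the definition of the arrows, it satisfies the inequality in (3.2).

After iteration $N$, complete the frame with arbitrary moves and with unit vectors orthogonal to $\hat u$ and to all $mN$ multipliers. The dimension of the cells permits this. Conditions (a), (b) and (c) now hold.

Finally, with $c=1/(3\sqrt J)$, orthonormality gives
$$\Big\|\sum_iA_is_{i,k}-\frac{e_k}3\Big\|\le\frac{2\sqrt{mJ}}{3m}\le0.01c,\qquad\langle A_is_{i,k},e\rangle=\frac cm,$$
where we used $\sqrt m\ge200J$. This is condition (d), and Proposition 3.1 completes the proof. □

By Remark 2.1 and Lemma 5.1, the subgradient method attains this bound up to a constant factor. This proves result (ii).

Our lower bounds count parallel proximal steps of deterministic methods. They make no claim about randomized methods, sequential sweeps over the blocks, or the arithmetic cost of a step. It would be interesting to know whether every geometry of simplex blocks admits a parallel method with error $O((1+G)/N)$, up to factors logarithmic in its size.

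## References

[1] Y. Arjevani and O. Shamir. "Communication complexity of distributed convex learning and optimization". In: *Advances in Neural Information Processing Systems* 28 (2015), pp. 1756–1764.

[2] J. Bourgain, J. Lindenstrauss, and V. Milman. "Minkowski sums and symmetrizations". In: *Geometric Aspects of Functional Analysis*. Lecture Notes in Mathematics 1317. Springer, 1988, pp. 44–66.

[3] A. Chambolle and T. Pock. "On the ergodic convergence rates of a first-order primal–dual algorithm". In: *Mathematical Programming* 159 (2016), pp. 253–287.

[4] E. Cohen, S. Sabach, and M. Teboulle. "Non-Euclidean proximal methods for convex-concave saddle-point problems". Version of October 29, 2020.

[5] D. L. Donoho, R. C. Liu, and B. MacGibbon. "Minimax risk over hyperrectangles, and implications". In: *Annals of Statistics* 18.3 (1990), pp. 1416–1437.

[6] Y. Drori, S. Sabach, and M. Teboulle. "A simple algorithm for a class of nonsmooth convex–concave saddle-point problems". In: *Operations Research Letters* 43.2 (2015), pp. 209–214.

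[7] X. Jiang and L. Vandenberghe. "Bregman three-operator splitting methods". In: *Journal of Optimization Theory and Applications* 196 (2023), pp. 936–972.

[8] D. Levy and J. C. Duchi. "Necessary and sufficient geometries for gradient methods". In: *Advances in Neural Information Processing Systems* 32 (2019).

[9] A. Nemirovski. "Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems". In: *SIAM Journal on Optimization* 15.1 (2004), pp. 229–251.

[10] A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. New York: Wiley, 1983.

[11] Y. Nesterov. "Smooth minimization of non-smooth functions". In: *Mathematical Programming* 103.1 (2005), pp. 127–152.

[12] Y. Ouyang and Y. Xu. "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems". In: *Mathematical Programming* 185 (2021), pp. 1–35.

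[13] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989. (Background for the net argument in Lemma 4.1.)

[14] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[15] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. "Optimal algorithms for non-smooth distributed optimization in networks". In: *Advances in Neural Information Processing Systems* 31 (2018). arXiv:1806.00291.

[16] B. Woodworth and N. Srebro. "Tight complexity bounds for optimizing composite objectives". In: *Advances in Neural Information Processing Systems* 29 (2016).

[17] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro. "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization". In: *Advances in Neural Information Processing Systems* 31 (2018). arXiv:1805.10222.
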